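# THE SHAPES OF LIMITING DISTRIBUTIONS FOR NONCONVEX LASSO-TYPE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Knight and Fu showed that least squares with the penalty $\lambda_n\sum|\beta_j|^\gamma$, where $0<\gamma<1$ and $\lambda_n/n^{\gamma/2}$ has a finite positive limit, estimates the nonzero coefficients with a symmetric limiting distribution. We show that, up to scale, symmetry is all that can be said. Every symmetric distribution can be approximated by such limits, and unrelated distributions can be prescribed at finitely many penalty levels. The designs have $p$ standardized covariates and a condition number that, for a given target and accuracy, stays bounded as $p$ grows. The scale is of order $\sqrt p$ least squares standard errors, which is the largest possible. It is also NP-hard, on designs of bounded condition number, to approximate the limiting standard error within a factor $p^{1/4-\delta}$, and the exponent $1/4$ is sharp.

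*Key words and phrases.* Bridge estimation, Lasso, concave penalty, symmetry breaking, standard errors, NP-hardness.

**1. Introduction.** Suppose that

$$Y_i=\mathbf x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the errors are i.i.d. with mean 0 and, after a change of units, variance 1. Let $\beta_1,\dots,\beta_r$ be nonzero and $\beta_{r+1}=\dots=\beta_p=0$. We call the last $p-r$ covariates *irrelevant*. The Bridge estimator $\hat\beta_n$ of Frank and Friedman (1993) is a global minimizer of

$$\sum_{i=1}^n(Y_i-\mathbf x_i^T\phi)^2+\lambda_n\sum_{j=1}^p|\phi_j|^\gamma . \tag{2}$$

The case $\gamma=1$ is the Lasso [Tibshirani (1996)].

Fix $p$, and assume that $C_n=n^{-1}\sum\mathbf x_i\mathbf x_i^T$ tends to a nonsingular matrix $C$, that $n^{-1}\max_i\mathbf x_i^T\mathbf x_i\to0$ and that $\lambda_n/n^{\gamma/2}\to\lambda\in(0,\infty)$. For $0<\gamma<1$, Theorem 3 of Knight and Fu (2000) states that $\sqrt n(\hat\beta_n-\beta)\to_d\widehat U=\operatorname{argmin}(V)$, where

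$$V(u)=-2u^TW+u^TCu+\lambda\sum_{j>r}|u_j|^\gamma,\qquad W\sim N(0,C). \tag{3}$$

For $\gamma=1$, their Theorem 2 gives the same conclusion with $\lambda\sum_{j\le r}u_j\operatorname{sgn}(\beta_j)$ added to $V$. This term biases the Lasso. Without it $\widehat U$ is symmetric about 0, and the absence of bias has become a standard argument for concave penalties [Fan and Li (2001)].

In the two-covariate example of Knight and Fu, more is true. The limiting variances are below those of least squares (LS), they fall as $\lambda$ grows, the irrelevant coefficient has a sizable atom at 0, and simulation presents no difficulty. One may ask how much of this extends to general $p$, at least over the class $\mathcal C(p,\kappa)$ of $p\times p$ correlation matrices with eigenvalues in $[1/\kappa,\kappa]$.

We show that for every $\gamma<1$ none of it does, once $\kappa$ is a large enough constant. The vector $(\widehat U_1,\dots,\widehat U_r)$, divided by a multiple of $\sqrt p$, can have nearly any symmetric distribution, even though the LS variances are at most $\kappa$. In particular, an asymptotically unbiased estimator may be wrong by order $\sqrt p$ standard errors with overwhelming probability, only the sign of the error being in doubt. On the same designs, the limiting mean squared error of each Lasso coefficient is bounded in $p$.

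That nonconvex selection is unstable has long been recognized [Breiman (1996)]. The closest result known to us is that of Janson, Fithian and Hastie (2015), who make the degrees of freedom of a nonconvex projection unbounded by placing a strong signal at a point with two nearest fits. Here there is no such signal, since the values of the nonzero coefficients do not enter (3), and the tie has to be produced by the noise. Kaufman and Rosset (2014) show that degrees of freedom need not be monotone in the penalty. Pötscher and Leeb (2009) find multimodal distributions for thresholding estimators in orthogonal designs. Berk, Brown, Buja, Zhang and Zhao (2013) obtain $t$-statistics of order $\sqrt p$ by searching all submodels for the largest one. The lower bounds of Zhang, Wainwright and Jordan (2017) for nonconvex penalties concern the prediction error of local minimizers. None of these determines the range of limits in (3).

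Section 2 gives upper bounds that fix the largest possible scale. In Section 3 we show that irrelevant covariates can add an essentially arbitrary even function to the criterion for the remaining coefficients. The main result is proved in Section 4, and the hardness of computing standard errors in Section 5. Section 6 discusses the scope of the results. Throughout, $|\cdot|$ is the Euclidean norm, $\operatorname{pen}(v)=\lambda\sum_j|v_j|^\gamma$, and $0<\gamma<1$ unless stated otherwise. The letter $K$ denotes a constant that may change from line to line.

**2. Bounds that hold for all designs.** The function $-\min V$ is convex in $W$, and twice any minimizer is a subgradient. Hence $\widehat U$ is almost surely unique. Its distribution is therefore symmetric and, as one sees by writing $W=C^{1/2}Z$, weakly continuous in $C$. Since $V(\widehat U)\le0$,

$$\widehat U^TC\widehat U\le4W^TC^{-1}W\sim4\chi^2_p. \tag{4}$$

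Part (a) of the next result is a routine consequence of convexity, included for comparison.

THEOREM 1. *Let $a\in\mathbb R^p$.*

(a) *The Lasso limit satisfies $\operatorname{Var}(a^T\widehat U)\le a^TC^{-1}a$. If $C\in\mathcal C(p,\kappa)$, it also satisfies $E\widehat U_j^2\le\kappa+\kappa^2\lambda^2r/4$ for all $j$.*

(b) *If $\gamma<1$, then $\operatorname{Var}(a^T\widehat U)\le\{32+36(1-\gamma)p\}\,a^TC^{-1}a$.*

PROOF. Let $T(z)=C^{1/2}u$, where $u$ minimizes (3) with $W=C^{1/2}z$. The map $T$ is odd.

When $\gamma=1$, $T$ is the proximal map of a convex function and so is 1-Lipschitz. The Lasso limit is $C^{-1/2}T(Z-m)$, where $m=\lambda C^{-1/2}\operatorname{sgn}(\beta)/2$. For a unit vector $b$, the Gaussian Poincaré inequality gives $\operatorname{Var}\{b^TT(Z-m)\}\le1$, and oddness gives $|Eb^TT(Z-m)|\le|m|$. This proves (a).

For (b), let $u,u'$ be the minimizers at $z,z'$. Their penalties satisfy $P\le|z|^2$ and $P'\le|z'|^2$, and the penalty of $(u+u')/2$ is at most $2^{-\gamma}(P+P')$. Compare each minimizer with this midpoint and add the two inequalities. With $D=T(z)-T(z')$, we get

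$$\tfrac12|D|^2\le(z-z')^TD+(2^{1-\gamma}-1)(P+P').$$

As $2^{1-\gamma}-1\le1-\gamma$ and $(P+P')^{1/2}\le2|z|+|z-z'|$, it follows that

$$|D|\le4|z-z'|+3(1-\gamma)^{1/2}|z|.$$

The set $S=\{z:b^TT(z)\le0\}$ has normal probability at least $1/2$. The Gaussian isoperimetric inequality [Borell (1975)] therefore gives $P\{\operatorname{dist}(Z,S)>t\}\le1-\Phi(t)$, so that $E\operatorname{dist}(Z,S)^2\le1/2$. Finally,

$$\operatorname{Var}\{b^TT(Z)\}=2E\{b^TT(Z)\}_+^2\le2E\{4\operatorname{dist}(Z,S)+3(1-\gamma)^{1/2}|Z|\}^2\le32+36(1-\gamma)p.\qquad\square$$

We shall see that the term linear in $p$ cannot be removed for any $\gamma<1$.

**3. Blocks of irrelevant covariates.** A *block* consists of a matrix $X$ with columns of unit length and a unit vector $b$ in the same space. It is *regular* if $X$ has full column rank. Its *value* $\varphi$ and *profile* $g$ are

$$\varphi(z)=\min_v\{|z-Xv|^2+\operatorname{pen}(v)\},\qquad g(h)=E\varphi(Z-hb)-E\varphi(Z),$$

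where $Z$ is standard normal. Both are even, and $0\le\varphi(z)\le|z|^2$. The profile is the expected cost, after the irrelevant covariates $X$ have been refitted, of an error $h$ in the coefficient of $b$. For a convex penalty it would be convex and minimized at 0.

The value of a single covariate is

$$e(x)=\min_v\{(x-v)^2+\lambda|v|^\gamma\}.$$

By subadditivity of the penalty, $|e(x)-e(y)|\le\lambda|x-y|^\gamma$ and $e(x)=\lambda|x|^\gamma+O(1)$.

EXAMPLE 1. For each unit vector $\omega\in\mathbb R^d$, take a covariate $x(\omega)=(1,\omega)/\sqrt2\in\mathbb R^{1+d}$, and let $b=(1,0)$. This family is in general infinite. Define its value $\varphi_d$ as the infimum over finite linear combinations, and let $\Gamma_d$ be the corresponding profile. We claim that

$$\varphi_d(z_0,z')=e\Big(\frac{|z'|+z_0}{\sqrt2}\Big)+e\Big(\frac{|z'|-z_0}{\sqrt2}\Big). \tag{5}$$

If $z'=|z'|\omega$, the orthonormal pair $x(\omega),x(-\omega)$ attains the right side.

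For the reverse inequality, let $(\mu_0,\mu')=\sum v_jx(\omega_j)$, and let $a\ge a'$ be the absolute values of $(|\mu'|\pm\mu_0)/\sqrt2$. Put $S=\sum|v_j|$ and $M=\max|v_j|$. Both $\sqrt2|\mu_0|=|\sum v_j|$ and $\sqrt2|\mu'|=|\sum v_j\omega_j|$ lie in $[2M-S,S]$. The larger of them is $a+a'$ and the smaller is $a-a'$. Hence $S\ge a+a'$ and $S-M\ge a'$. Considering separately the cases where none, one, or at least two of the $|v_j|$ exceed $s$, we find that

$$\sum_j\min(|v_j|,s)\ge\min(a,s)+\min(a',s)\qquad\text{for all }s>0.$$

Integration against $\gamma(1-\gamma)s^{\gamma-2}\,ds$ gives $\sum|v_j|^\gamma\ge a^\gamma+(a')^\gamma$. Moreover, $|z-\mu|^2\ge(z_0-\mu_0)^2+(|z'|-|\mu'|)^2$. A rotation of these two coordinates by $\pi/4$ completes the proof of (5).

It follows that

$$\Gamma_d(\sqrt d)=\lambda(2^{\gamma/2}-2^{1-\gamma/2})d^{\gamma/2}+O(1),$$

which is negative for large $d$. A typical noise vector needs two covariates to fit it, but after a shift of $\pm\sqrt d$ along $b$ it needs only one. The penalty thus rewards an error of either sign. $\square$

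An *assembly* on $\mathbb R^k$ is a finite list of regular blocks $(X_i,b_i)$, with *loadings* $a_i\in\mathbb R^k$ and *weights* $w_i\ge0$. Its profile is

$$G(h)=\sum_iw_i\,g_i(a_i^Th).$$

The next lemma resembles the approximation theorems for ridge functions [Cybenko (1989)]. The difficulty here is that the weights will count copies of blocks and so cannot be negative.

LEMMA 1. *Let $\lambda^{(1)},\dots,\lambda^{(L)}$ be distinct positive numbers. Let $f_1,\dots,f_L$ be bounded, even, continuous functions on $\mathbb R^k$ that vanish at 0, and let $\epsilon>0$. There is an assembly, with rational blocks, loadings and weights, whose profile $G_l$ at $\lambda=\lambda^{(l)}$ satisfies*

$$|G_l(h)-f_l(h)|\le\epsilon(1+|h|^2)\qquad\text{for all }h\text{ and }l.$$

*If each $f_l$ is a finite linear combination of functions $1-\cos(a^Th)$, the bound may be replaced by $\epsilon|h|^2$.*

PROOF. Begin with $k=1$. Regard a profile as an $\mathbb R^L$-valued function with one component for each $\lambda^{(l)}$. Let $\mathcal K$ be the closure of the profiles of assemblies with rational blocks in the norm

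$$\|f\|=\sup_{h\ne0}|f(h)|/h^2.$$

This is a closed convex cone, invariant under rescaling of $h$.

*Step 1: $\Gamma_d\in\mathcal K$.* Suppose that a sequence of values converges pointwise, with $b$ fixed. Differentiating the normal density and using $\varphi(z)\le|z|^2$, we see that the second derivatives of the profiles converge locally uniformly. Since $g(0)=g'(0)=0$, the ratios $g(h)/h^2$ then converge uniformly on bounded sets. Only large $h$ needs separate attention.

Let $\omega_1,\omega_2,\dots$ be a dense sequence of rational unit vectors that starts with the $2d$ signed coordinate vectors. Let $\varphi^{(m)}$ be the value of $x(\omega_1),\dots,x(\omega_m)$. Then $\varphi^{(m)}\downarrow\varphi_d$. For $m\ge2d$, an exact fit gives $\varphi^{(m)}(z)\le K|z|^\gamma$ uniformly in $m$. The profiles therefore converge to $\Gamma_d$ in norm.

Now fix $m$, and replace $x(\omega_j)$ by $(\rho,\rho\omega_j,\eta\mathbf e_j)\in\mathbb R^{1+d+m}$. Here $\mathbf e_j$ is the $j$th coordinate vector and $\rho,\eta$ are positive rationals with $2\rho^2+\eta^2=1$. Extend $b$ by zeros. This block is rational and regular, and we may let $\eta\to0$ because rational points are dense on the ellipse. At a fixed point $(z,\zeta)$ the penalty confines the minimizers to a compact set, so the value tends to $\varphi^{(m)}(z)+|\zeta|^2$. This limit has the same profile as $\varphi^{(m)}$. Fitting $z$ exactly bounds the value by $2|\zeta|^2+K|z|^\gamma+K\eta^2|z|^2$ for small $\eta$, which controls large $h$. The profiles again converge in norm.

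*Step 2: mixing over the dimension.* Let $\xi\sim N(0,1)$ and $\psi(t)=Ee(\xi+t/\sqrt2)$. We use the classical representation of the noncentral chi-squared distribution: if $J$ is Poisson with mean $t^2/2$, then $\chi^2_{2J+1}$ is distributed as $(t+\xi)^2$. The right side of (5) is unchanged when $|z'|$ is replaced by $-|z'|$, and so

$$\sum_{j\ge0}P(J=j)\,\Gamma_{2j+1}(h)=\psi(t+h)+\psi(t-h)-2\psi(t)=:\Delta_t(h). \tag{6}$$

By Lemma A in the Appendix, $e''$ is a finite signed measure. Integrating (5) over the first coordinate of $Z$ then shows that $\Gamma_d''$ is bounded uniformly in $d$. Hence the series converges in norm, and $\Delta_t\in\mathcal K$.

*Step 3: obtaining both signs.* Lemma A also shows that $\psi''$ is even, uniformly continuous and integrable, with $\int\psi''=0$. If $q_h$ is the triangular density on $[-|h|,|h|]$, then

$$\Delta_t(h)=h^2(\psi''*q_h)(t).$$

Let $w\ge0$ be bounded and continuous. Since $t\mapsto\Delta_t$ is continuous in norm, $\int_{-R}^Rw(t)\Delta_t\,dt\in\mathcal K$.

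These integrals converge in norm as $R\to\infty$. Indeed, for $|h|\le R/2$,

$$\int_{|t|>R}|\psi''*q_h|\le\int_{|t|>R/2}|\psi''|.$$

For larger $h$, we use $\int\psi''=0$ to write

$$\int|\psi''*q_h|\le\int|\psi''(s)|\,\|q_h(\cdot-s)-q_h\|_{L^1}\,ds,$$

and this tends to 0 as $|h|\to\infty$.

Take $w(t)=1\pm\cos(st)$ with $s>0$, and put $y(s)=\int\psi''(t)\cos(st)\,dt\in\mathbb R^L$. The constant term contributes nothing, so

$$\int w(t)\Delta_t(h)\,dt=\pm\frac{2y(s)}{s^2}\{1-\cos(sh)\}. \tag{7}$$

After rescaling $h$, we have $\pm y(s)(1-\cos h)\in\mathcal K$. The components of $\psi''$ are linearly independent by Lemma A, so the vectors $y(s)$ span $\mathbb R^L$. Thus $y(1-\cos h)\in\mathcal K$ for every $y\in\mathbb R^L$.

*Step 4: general $k$.* Substituting $a^Th$ for $h$ and adding proves the last assertion of the lemma, apart from rationality of the loadings and weights. These can be made rational by a small perturbation, since the profile of a regular block has a bounded second derivative (Lemma B).

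For a general $f_l$, choose an even, continuous function, periodic in each coordinate, that agrees with $f_l$ on $|h|\le R$ and has the same bound. By Fejér's theorem it is a uniform limit of linear combinations of functions $1-\cos(a^Th)$. The error outside the ball is at most $2\sup|f_l|$, which is below $\epsilon|h|^2/2$ when $R$ is large. $\square$

Equation (6) says that pure noise in a random number of dimensions acts like a signal of size $t$. Both signs are available in (7) because $\int\psi''=0$, that is, because the slope of the penalty vanishes at infinity. This is the same property that removes the bias term from (3).

**4. Limiting distributions.** We now turn an assembly into a design. Fix an integer $\bar w\ge\max(1,\max_iw_i)$, let $N$ be large, and take $\bar wN$ copies of each block. Give the $m$th copy of block $i$ the loading $sa_i$, where $s$ is the point of $[0,1]$ nearest to $w_iN-m+1$. Thus $\lfloor w_iN\rfloor$ copies have loading $a_i$, at most one has a fraction of it, and the loadings are continuous in the weights.

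Index all the copies by $j$ and write $\tilde a_j$ for their loadings. With independent standard normal vectors $Z_0,Z_j$, consider

$$|Z_0-\sqrt Nh|^2+\sum_j\big\{|Z_j-(\tilde a_j^Th)b_j-X_jv_j|^2+\operatorname{pen}(v_j)\big\}. \tag{8}$$

The blocks are regular and $\sum|\tilde a_j|^2\le KN$. The quadratic form in (8) therefore lies between $1/K$ and $K$ times $N|h|^2+\sum|v_j|^2$.

Let $M_N(h)$ be the minimum of (8) over the $v_j$, and put $Q(h)=|h|^2+G(h)$. Lemma C shows that for $1\le x\le\sqrt N$, with probability at least $1-KN^4e^{-x^2/K}$,

$$\big|M_N(h)-M_N(h')-N\{Q(h)-Q(h')\}\big|\le Kx\sqrt N|h-h'|+K(1+|h|^2+|h'|^2) \tag{9}$$

for all $h,h'\in\mathbb R^k$. The constants are uniform over weights in $[0,\bar w]$.

THEOREM 2. *Fix $0<\gamma<1$, $r\ge1$, $\delta>0$ and distinct positive numbers $\lambda^{(1)},\dots,\lambda^{(L)}$. Let $\pi_1,\dots,\pi_L$ be distributions on $\mathbb R^r$ that are symmetric about 0. There are constants $c>0$ and $\kappa$, depending on all of these, with the following property.*

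*For every large $p$ there is a matrix $C\in\mathcal C(p,\kappa)$, with leading $r\times r$ block $I$, such that for each $l$ the distribution of*

$$\frac{(\widehat U_1,\dots,\widehat U_r)}{c\sqrt p}\qquad\text{at }\lambda=\lambda^{(l)}$$

*is within Prokhorov distance $\delta$ of $\pi_l$. If the $\pi_l$ have finite support, the covariance matrices can also be made to agree within $\delta$.*

PROOF. We first standardize (8), for an arbitrary assembly on $\mathbb R^r$. Choose a constant $\nu$ so large that

$$D=\Big\{(\nu^2-1)I-N^{-1}\sum_j\tilde a_j\tilde a_j^T\Big\}^{1/2}$$

exists and has eigenvalues at least 1. Introduce $r$ more irrelevant covariates by adding

$$|Z_*-\sqrt NDh-v_*|^2+\operatorname{pen}(v_*) \tag{10}$$

to (8). With $u=(\nu\sqrt Nh,v_*,v_1,v_2,\dots)$, the sum of squares takes the form $|Z-Au|^2$. The columns of $A$ have unit length, the first $r$ are orthogonal, and the eigenvalues of $C=A^TA$ lie in $[1/\kappa,\kappa]$ with $\kappa$ independent of $N$. Up to the term $|Z|^2$, the criterion is (3) with $W=A^TZ$. Thus $(\widehat U_1,\dots,\widehat U_r)=\nu\sqrt N\hat h$, where $\hat h$ minimizes the criterion $M(h)$ obtained by minimizing over all the $v$'s.

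The dimension is at most $K_0N$ for some constant $K_0$. Given $p$, take $N=\lfloor p/K_0\rfloor$ and fill up the design with orthonormal covariates orthogonal to all the others. These do not affect $\hat h$. With $c=\nu/\sqrt{K_0}$, it is enough to control the distribution of $\hat h$.

The minimum of (10) differs from its value at $h=0$ by at most $KN^{\gamma/2}|h|^\gamma$. Apply (9) with $h'=0$ and $x$ a small multiple of $\sqrt N$. For each $\epsilon>0$ we obtain $c'>0$ such that, for large $N$ and with probability at least $1-e^{-c'N}$,

$$\big|N^{-1}\{M(h)-M(0)\}-Q(h)\big|\le\epsilon(1+|h|^2)\qquad\text{for all }h. \tag{11}$$

We now choose the assembly. By approximation, we may suppose that each $\pi_l$ has finite support. Write the support as a disjoint union of sets $S_{li}=\{s_{li},-s_{li}\}$ with masses $\pi_{li}>0$. Take $\rho>0$ so small that, for each $l$, the closed balls of radius $2\rho$ about the support points are disjoint. Let $\chi_{li}$ be an even, continuous function with values in $[0,1]$ that equals 1 within distance $\rho$ of $S_{li}$ and 0 beyond distance $2\rho$.

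Let $F_l\ge0$ be even and continuous, with zero set equal to the support of $\pi_l$, and with $F_l(h)-|h|^2$ bounded. There is $\eta>0$ such that $F_l(h)\ge4\eta(1+|h|^2)$ whenever $h$ is at distance at least $\rho$ from that support. For an array $\theta$ with entries $\theta_{li}\in[0,1]$, define

$$F_l^\theta=F_l+\eta\sum_i\theta_{li}\chi_{li}.$$

Apply Lemma 1 once to the functions $F_l(h)-F_l(0)-|h|^2$. Apply it again for each pair $(l,i)$, with $l$th function $\eta\{\chi_{li}-\chi_{li}(0)\}$ and the other functions equal to 0. Merge these assemblies after multiplying the weights of the $(l,i)$th by $\theta_{li}$. The resulting matrix $C$ is continuous in $\theta$.

Let $R$ bound $1+|h|^2$ within distance $\rho$ of the supports. If the approximations are accurate enough, then (11) gives the following for each $\theta$ and $l$. With probability at least $1-e^{-c'N}$, the function $M/N$ at $\lambda^{(l)}$, shifted by a constant, is everywhere within $\eta(1+|h|^2)/(4R)$ of $F_l^\theta$. On this event:

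1. The minimizer $\hat h$ is within $\rho$ of the support of $\pi_l$. Indeed, the shifted criterion is at most $5\eta/4$ on the support and at least $3\eta$ at distance $\rho$ or more.
2. If $\theta_{li}=1$ and $\theta_{lj}=0$, then $\hat h$ is not within $\rho$ of $S_{li}$. Indeed, the shifted criterion is at least $3\eta/4$ there and at most $\eta/4$ on $S_{lj}$.

It remains to adjust the probabilities. We use a fixed point argument like that used by Berry (1994) to match choice probabilities. Let $P_{li}(\theta)=E\chi_{li}(\hat h)$, computed at $\lambda^{(l)}$. This is continuous in $\theta$. By Brouwer's theorem, the map that replaces each $\theta_{li}$ by the point of $[0,1]$ nearest to $\theta_{li}+P_{li}(\theta)-\pi_{li}$ has a fixed point. At this point,

$$\theta_{li}<1\ \Rightarrow\ P_{li}\le\pi_{li},\qquad\theta_{li}>0\ \Rightarrow\ P_{li}\ge\pi_{li}.$$

For large $N$ we cannot have both $\theta_{li}=1$ and $\theta_{lj}=0$, since then $P_{li}\le e^{-c'N}<\pi_{li}$ by 1 and 2. Hence, for each $l$, the differences $P_{li}-\pi_{li}$ are all nonnegative or all nonpositive. By 1, their sum is at most $e^{-c'N}$ in absolute value, and so is each of them.

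Since $\hat h$ is symmetric, the mass near $S_{li}$ is divided equally between $s_{li}$ and $-s_{li}$. The Prokhorov distance to $\pi_l$ is therefore at most $\rho+o(1)$. By (4), $E|\hat h|^4$ is bounded, so the covariance matrices differ by $O(\rho)+o(1)$. Taking $\rho$ small completes the proof. $\square$

Thus the limiting variances at finitely many values of $\lambda$ can stand in nearly any ratios. They can, for instance, increase with $\lambda$. The two-point case yields a statement about the atom at 0, and one about finite samples.

THEOREM 3. *Fix $0<\gamma<1$ and $\lambda>0$, and let $r=1$. There are constants $c>0$ and $\kappa$, and for every large $p$ a matrix $C\in\mathcal C(p,\kappa)$, such that*

$$P\big(|\widehat U_1|\ge c\sqrt p\ \text{ and }\ |\widehat U_2|\ge c\sqrt p\big)\ge1-e^{-cp}.$$

*The same inequality holds with $\sqrt n(\hat\beta_n-\beta)$ in place of $\widehat U$, for every $n\ge p$ and every $\beta_1$, provided that the errors are normal, $C_n=C$ and $\lambda_n=\lambda n^{\gamma/2}$.*

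PROOF. Use the preceding construction with $L=1$, $\pi_1$ uniform on $\{-1,1\}$ and $\rho=1/4$. Outside an event of exponentially small probability, $|\hat h|\ge3/4$ and $|Z_*|\le\sqrt N/4$. This gives the bound on $\widehat U_1=\nu\sqrt N\hat h$. The number $y=Z_*-\sqrt ND\hat h$ satisfies $|y|\ge\sqrt N/2$. Since $\widehat U_2$ minimizes (10) at $h=\hat h$, we have $(y-\widehat U_2)^2\le\lambda|y|^\gamma$. Hence $|\widehat U_2|\ge\sqrt N/4$ for large $N$.

In the finite sample setting, $W=n^{-1/2}\sum\varepsilon_i\mathbf x_i$ is exactly $N(0,C)$, and $\sqrt n(\hat\beta_n-\beta)$ minimizes

$$V(u)+\lambda\big(|\sqrt n\beta_1+u_1|^\gamma-|\sqrt n\beta_1|^\gamma\big).$$

The added term is at most $\lambda|u_1|^\gamma\le KN^{\gamma/2}|h|^\gamma$ in absolute value. Thus (11) still holds, and the same argument applies. $\square$

The atom at 0 of the irrelevant coefficient $\widehat U_2$ is therefore exponentially small. With $p=\lfloor n/2\rfloor$ and this tuning, the Bridge estimator of the only nonzero coefficient is inconsistent, while its LS estimator has variance at most $\kappa/n$.

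**5. Standard errors and simulation.** Knight and Fu (2000, Section 4) discuss the difficulty of estimating standard errors when it is not known which coefficients vanish. For $\gamma<1$ there is a further obstacle, which remains when the zero coefficients, the error variance and the design are all known.

Minimizing (2) is NP-hard when the response is chosen adversarially [Chen, Ge, Wang and Ye (2014); Chen, Ge, Wang, Wang, Ye and Yin (2017)]. Zhang, Wainwright and Jordan (2014) and Foster, Karloff and Thaler (2015) allow random noise, but they treat sparse estimation of an unknown signal without a bound on the condition number. In (3) the response is pure noise, so a hard instance must be carried by the design alone. We use coefficients with two competing values as the vertices of a cut problem, an idea that Sly (2010) applied to the phases of the hard-core model.

We need the following consequence of the PCP theorem [Papadimitriou and Yannakakis (1991); Arora, Lund, Motwani, Sudan and Szegedy (1998)]. There are constants $0<c_0<c_1<1$ for which it is NP-hard to distinguish graphs having a cut with at least a fraction $c_1$ of the edges from graphs in which every cut has at most a fraction $c_0$.

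Below, $C$ is specified by a matrix with rational entries: it is the Gram matrix of the columns after they have been scaled to unit length.

THEOREM 4. *Fix $0<\gamma<1$ and $\lambda>0$, and let $r=1$. There are constants $c>0$ and $\kappa$ such that, for every $0<\delta<1$, it is NP-hard to distinguish between the following cases, given $C\in\mathcal C(p,\kappa)$ with $p$ sufficiently large:*

(a) $P(|\widehat U_1|\ge c\sqrt p)\ge0.99$;

(b) $\operatorname{Var}(\widehat U_1)\le p^\delta$.

PROOF. Put $\alpha=1-(c_0+c_1)/2$, $\eta=(c_1-c_0)/2$ and $\epsilon=\eta/500$. Let $\sigma(t)$ be the point of $[-1,1]$ nearest to $t$. For $h=(h_0,h_1,h_2)$, define

$$H(h)=\frac{1+\sigma(h_1)\sigma(h_2)}2-\alpha,\qquad R(h)=(|h|^2-3)_+,\qquad F(h)=\min(h_0^2,1)H(h)+R(h).$$

Lemma 1 gives a rational assembly for which $Q_1(h)=|h|^2+G(h)$ is within $\epsilon(1+|h|^2)$ of $F(h)$. Since $F$ is even in $h_0$, we may make $Q_1$ even in $h_0$ by splitting each weight equally between a loading and its reflection. The second derivatives of $Q_1$ are bounded, so for some $K_1$,

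$$|Q_1(h_0,h_1,h_2)-Q_1(0,h_1,h_2)|\le K_1h_0^2.$$

Using the last part of Lemma 1, add an assembly that involves only $h_0$ and has profile within $\epsilon h_0^2$ of $(K_1+1)\{1-\cos(2\pi h_0)\}$. Let $Q$ be the function associated with the merged assembly. Since $1-\cos(2\pi t)\ge8t^2$ for $|t|\le1/2$,

$$Q(h_0,h_1,h_2)-Q(0,h_1,h_2)\ge h_0^2\qquad\text{if }|h_0|\le1/2. \tag{12}$$

This assembly depends only on $\gamma$ and $\lambda$.

Consider a graph with $m$ edges and no loops or isolated vertices. Introduce a variable $h_i$ for each vertex $i$ and one further variable $h_0$. Let $N$ be the least perfect square exceeding both $m^{\lceil2/\delta\rceil}$ and a sufficiently large constant. For each edge $\{i,j\}$, take an independent copy of (8) with argument $(h_0,h_i,h_j)$, and sum over the edges. The design matrix is rational and can be written down in polynomial time, and $Nm\le p\le KNm$.

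The column of $h_0$ has squared length $\nu_0^2\in[Nm,KNm]$. The column of $h_i$ has squared length $\nu_i^2\in[Nd_i,KNd_i]$, where $d_i$ is the degree of $i$. Summing the bounds on the quadratic form in (8) shows that the standardized design has $C\in\mathcal C(p,\kappa)$, with $\kappa$ independent of the graph and of $N$.

Let the covariate of $h_0$ be the relevant one, so that $\widehat U_1=\nu_0\hat h_0$. All other covariates are irrelevant, and the criterion thus includes the term $\lambda\sum_{i\ge1}|\nu_ih_i|^\gamma$. Let $M(h)$ be the criterion minimized over the $v$'s. Write $\bar H$, $\bar R$ and $|h|_*^2$ for the averages over edges of $H$, $R$ and $h_0^2+h_i^2+h_j^2$. Then $1+|h|_*^2\le4+\bar R$, and the vertex penalties total at most $KN^{\gamma/2}m(1+|h|_*^2)$.

Let $\mathcal E$ be the event that (9) holds for every edge with $x=\log N$. Its complement has probability smaller than any power of $1/N$ as $N\to\infty$. On $\mathcal E$, for large $N$ and all $h$,

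$$\Big|\frac{M(h)-M(0)}{Nm}-\min(h_0^2,1)\bar H-\bar R-(K_1+1)\{1-\cos(2\pi h_0)\}\Big|\le3\epsilon(4+\bar R). \tag{13}$$

The function $\bar H$ is multilinear in the $\sigma(h_i)$. Its minimum is therefore attained with all $h_i=\pm1$, and equals $1-\alpha$ minus the largest fraction of edges in a cut.

Suppose first that some cut has a fraction at least $c_1$ of the edges. Take $h_0=1$, and $h_i=\pm1$ according to this cut. By (13), $\{M(h)-M(0)\}/(Nm)\le-\eta+12\epsilon$. On the other hand, since $|\bar H|\le1$, this ratio is at least $-\eta/2-12\epsilon$ whenever $h_0^2\le\eta/2$. Hence $\hat h_0^2>\eta/2$ on $\mathcal E$, which gives (a).

Suppose next that every cut has a fraction at most $c_0$, so that $\bar H\ge\eta$ everywhere. On $\mathcal E$, the inequality $M(\hat h)\le M(0)$ and (13) give

$$\eta\min(\hat h_0^2,1)+\bar R(\hat h)/2\le12\epsilon.$$

Thus $|\hat h_0|\le1/2$ and $|\hat h|_*^2\le4$. Let $h^\circ$ be $\hat h$ with $\hat h_0$ replaced by 0, which leaves the vertex penalties unchanged. Summing (9) and (12) over the edges, we obtain

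$$0\ge M(\hat h)-M(h^\circ)\ge Nm\hat h_0^2-Km\sqrt N(\log N)|\hat h_0|-Km.$$

Hence $\widehat U_1^2\le Km(\log N)^2$ on $\mathcal E$. By (4) and the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes $o(1)$ to $E\widehat U_1^2$. Since $m\le N^{\delta/2}$ and $p\ge N$, (b) follows. $\square$

It follows that, unless P = NP, no polynomial-time algorithm approximates the standard deviation of $\widehat U_1$ within a factor $p^{1/4-\delta}$ throughout $\mathcal C(p,\kappa)$.

The exponent cannot be raised. For $r=1$ we have $\widehat U_1=W_1-\sum_{j>1}C_{1j}\widehat U_j$. The sum depends only on the variables $W_j-C_{j1}W_1$, which are independent of $W_1$. Together with Theorem 1, this gives

$$1\le\operatorname{Var}(\widehat U_1)\le68\kappa p.$$

The answer $p^{1/4}$, given without looking at the design, is therefore always correct within a factor $O(p^{1/4})$.

Theorem 4 also limits simulation. A randomized polynomial-time algorithm whose output is within Kolmogorov distance $1/10$ of $\widehat U_1$ would separate (a) from (b). No such algorithm exists for all of $\mathcal C(p,\kappa)$ unless NP $\subseteq$ BPP. For the Lasso, each draw from the limit requires only the solution of a convex quadratic program.

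**6. Other issues.**

*Heavier penalties.* We have kept $\lambda$ fixed, as in (3), and the designs depend on it. Our results do not cover tuning in which $\lambda_n/n^{\gamma/2}$ diverges at a prescribed rate, or tuning chosen from the data. In particular, they do not conflict with the oracle property proved by Huang, Horowitz and Ma (2008), which requires this ratio to diverge.

*The constants.* The proof gives no useful numerical values for $c$ or $\kappa$, and the blocks contain highly correlated covariates. The theorems show that an eigenvalue condition with unspecified constants cannot exclude the behavior found here. We do not know whether it can occur with $\kappa$ close to 1.

*Bounded penalties.* Step 1 of Lemma 1 uses the unboundedness of $|v|^\gamma$ to pass to a design of full rank. The argument therefore does not apply as it stands to SCAD or to penalties on the number of nonzero coefficients.

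## APPENDIX

LEMMA A. *The distributional derivative $e''$ is a finite signed measure of total mass 0. The function $\psi''$ is even, uniformly continuous and integrable, with integral 0. The functions $\psi''$ for distinct values of $\lambda$ are linearly independent.*

PROOF. The function $e(x)-x^2$ is a minimum of affine functions and so is concave. Hence $e''$ is a locally finite signed measure.

For large positive $x$, a minimizer $v$ satisfies $(x-v)^2\le\lambda x^\gamma$, so $v\ge x/2$. It then satisfies $0\le2(x-v)=\lambda\gamma v^{\gamma-1}\le2$. Thus

$$e(x)=\min_{|w|\le1}\{w^2+\lambda(x-w)^\gamma\}$$

for large $x$, and $e$ is concave there. Since $e$ is nonnegative and $o(x)$, its derivative decreases to 0. By evenness, $e''$ is finite with total mass 0. The stated properties of $\psi''$ follow because it is a rescaled convolution of $e''$ with a normal density.

Let $e_1,\dots,e_L$ correspond to increasing values of $\lambda$. Convolution with a normal density is injective, so a linear relation among the $\psi_l''$ gives $\sum c_le_l''=0$. Then $\sum c_le_l$ is affine, even and zero at 0, and so vanishes identically.

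Now $e_l(x)=x^2$ exactly when $2|x|\le\inf_{v>0}(v+\lambda^{(l)}v^{\gamma-1})$. This says that $|x|\le\tau_l$, where $0<\tau_1<\dots<\tau_L$; compare Lemma A of Knight and Fu (2000). Taking $x$ small gives $\sum c_l=0$, so that $\sum c_l\{e_l(x)-x^2\}=0$ for all $x$. Taking $x$ just above $\tau_1,\tau_2,\dots$ in turn gives $c_1=c_2=\dots=0$. $\square$

LEMMA B. *For a regular block, let $\Pi$ be the orthogonal projection onto the column space of $X$. Then $\varphi(z)=|z-\Pi z|^2+\varphi(\Pi z)$, and the last term is Lipschitz. Consequently $g''$ is bounded.*

PROOF. The decomposition is Pythagoras' theorem. For $y,y'$ in the column space, shift the coefficients by the solution of $Xv=y'-y$. Subadditivity of the penalty gives $|\varphi(y)-\varphi(y')|\le K|y-y'|^\gamma$, which is the required bound when $|y-y'|\ge1$.

If the residual at $y$ has length $\rho\ge1$, moving $y$ a unit distance toward its fitted value lowers $\varphi$ by at least $2\rho-1$. Hence the residuals are bounded. Using the coefficients for $y$ at $y'$, and conversely, now gives the Lipschitz bound when $|y-y'|\le1$.

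Finally, the convolution of a Lipschitz function with a normal density has bounded second derivatives. $\square$

LEMMA C. *For $1\le x\le\sqrt N$, inequality (9) holds for all $h,h'$ with probability at least $1-KN^4e^{-x^2/K}$. The constant depends only on $\gamma$, $\lambda$, $\bar w$, the blocks and their loadings.*

PROOF. Consider the copies of one block, with loadings $s_ja$, and put

$$S(y)=\sum_j\{\varphi(Z_j-s_jyb)-\varphi(Z_j)-g(s_jy)\}.$$

The terms of $S(y)-S(y')$ are independent with mean 0. By Lemma B, they are bounded by $K|y-y'|(1+|Z_j|)$, and so they are sub-Gaussian. Therefore

$$P\{|S(y)-S(y')|>x\sqrt N|y-y'|\}\le2e^{-x^2/K}.$$

Apply this to all pairs of multiples of $1/N$ in $[-N,N]$, of which there are at most $9N^4$.

Outside a further event of probability at most $e^{-N}$, we have $\sum|Z_j|\le KN$, and then $S$ is $KN$-Lipschitz. Rounding to the grid gives

$$|S(y)-S(y')|\le x\sqrt N|y-y'|+K\qquad\text{for }y,y'\in[-N,N].$$

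If $|y|$ or $|y'|$ exceeds $N$, the Lipschitz bound alone gives $|S(y)-S(y')|\le K\{y^2+(y')^2\}$.

At most one $s_j$ is fractional, so $\sum_jg(s_jy)$ differs from $wNg(y)$ by at most $Ky^2$, where $w$ is the weight of the block. Put $y=a^Th$ and $y'=a^Th'$, and sum over the finitely many blocks. The only remaining random term in $M_N(h)-M_N(h')$ is $-2\sqrt NZ_0^T(h-h')$, and $|Z_0|\le x$ with probability at least $1-Ke^{-x^2/K}$. $\square$
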